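# ADAPTIVE CENSORING WITH FEWER RETAINED DATA THAN UNKNOWNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adaptive censor retains $d$ out of $N$ streaming regression data. This paper finds the best attainable error when $d$ is smaller than the number $p$ of unknowns, for Gaussian regressors and a parameter in the unit ball. For fixed $p$ and noiseless data, the minimax error over all adaptive interval rules is of order $N^{-H}$, where $H=\frac1{p+1}+\frac1p+\dots+\frac1{p-d+2}$. With Gaussian noise, the rate is found up to logarithmic factors. For $d/p\to\delta\in(0,1)$ and $N=p^\gamma$ with $\gamma>1$, no adaptive censoring sets, intervals or otherwise, give error below $(1-\delta)^{(1+o(1))\log(N/d)}$. A censored least-squares recursion with falling thresholds attains this error when the noise level is a sufficiently small power of $N$.

## 1. INTRODUCTION

Censoring reduces a data stream by discarding the responses that fall in a prescribed set. In sensor networks it trades accuracy for communication, and the trade-off is usually measured by Fisher information [3, 4, 5]. Berberidis, Kekatos, Wang, and Giannakis [1] applied it to large regressions by centering the censoring interval at the current prediction; see also [2]. For their adaptively censored recursive least squares (AC-RLS), they state a long-run error bound equal to the asymptotic error of least squares on the same number $d$ of ordinary data. This leaves open how few data could be retained.

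The present work answers that question for $d<p$, where the retained equations do not determine the parameter. Selection based on regressors alone, as in [6], then leaves an error of constant order. At low noise, adaptive censoring instead achieves an error polynomially small in $N/d$. The main contributions are two lower bounds that give the exact exponent for Gaussian regressors. One covers interval rules in fixed dimension, and the other covers arbitrary censoring sets in high dimension. Both allow unlimited computation and full use of the information carried by censored data.

The closest upper bounds concern greedy Kaczmarz methods, which gain a logarithmic factor per iteration on Gaussian systems [9, 10]. The algorithm below also borrows from greedy approximation with random dictionaries [11, 12]. Those methods inspect many residuals before choosing a row, which a censor cannot do. Known lower bounds for label-aware selection fix the learning rule and give the selector the whole dataset [7, 8]. Those for streaming regression restrict the number of memory bits [13, 14]. None of these yields the exponents found here.

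*Notation.* The norm $\|\cdot\|$ is Euclidean, $B(c,t)$ is a closed ball, and $B=B(0,1)$. For a convex body $K$, the symbols $V(K)$ and $S(K)$ denote its volume and surface area within its affine hull; a segment has $S=2$. Logarithms are natural. Positive constants $c,C$ may change from line to line.

## 2. PROBLEM FORMULATION

Consider the model
$$y_n=x_n^T\theta+v_n,\qquad n=1,\dots,N, \tag{1}$$
where $\theta\in\mathbb R^p$ satisfies $\|\theta\|\le1$. The $x_n\sim\mathcal N(0,I_p)$ and $v_n\sim\mathcal N(0,\sigma^2)$ are independent, and $\sigma\ge0$ is known. As in [1], the estimator receives $x_n$ and
$$z_n=\begin{cases}*, & y_n\in\mathcal C_n,\\ y_n,&\text{otherwise.}\end{cases} \tag{2}$$
In the second case the datum is *retained*.

A *scheme* chooses each Borel set $\mathcal C_n\subseteq\mathbb R$ measurably from a random seed, $x_1,\dots,x_n$, and $z_1,\dots,z_{n-1}$. Once $d$ data have been retained, it must take $\mathcal C_n=\mathbb R$. Its estimate $\hat\theta$ is any measurable function of the seed and all the pairs $(x_n,z_n)$. An *interval scheme* uses only intervals, which may be empty or unbounded. Both the adaptive and the non-adaptive rule of [1] are of this type.

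Throughout, $1\le d<p$ and $\eta\in(0,1)$. Let $\varepsilon_{\rm all}$ be the infimum of those $\varepsilon$ for which some scheme satisfies
$$\sup_{\|\theta\|\le1}\Pr\big(\|\hat\theta-\theta\|>\varepsilon\big)\le\eta .$$
Let $\varepsilon_{\rm int}\ge\varepsilon_{\rm all}$ be the same infimum over interval schemes. Finally, put
$$H_k=\sum_{i=0}^{k-1}\frac1{p-i+1},\qquad 0\le k\le d .$$

## 3. ADAPTIVELY CENSORED INTERPOLATION

**Algorithm with falling thresholds.** A regressor is most useful when it is nearly parallel to the current error. Since the size of that error is unknown, the threshold will be lowered gradually until some innovation crosses it. With $C_0$ a large absolute constant, set
$$b=\Big\lfloor\frac N{2d}\Big\rfloor,\qquad \kappa=1+\min\{p,2\log b\},\qquad \Lambda=C_0\kappa^{3/2}\log\frac{4d}\eta,$$
$$\alpha_k=\Big(\frac\Lambda b\Big)^{1/(p-k+1)},\qquad \zeta=\sigma\prod_{k=0}^{d-1}\Big(1+\frac{4\log(2N/\eta)}{p-k}\Big)^{1/2}.$$
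Define radii by
$$R_0=1,\qquad R_{k+1}^2=\alpha_k^2R_k^2+4\zeta R_k. \tag{3}$$

Start from $\hat\theta_0=0$ and $P_0=I_p$. In stage $k=0,\dots,d-1$, write $m=p-k$ and $\beta_j=R_k\sqrt{\kappa/m}\,(1-j/b)_+$. The $j$th datum $(x,y)$ of the stage is retained if
$$\|P_kx\|^2\ge m/2\quad\text{and}\quad |y-x^T\hat\theta_k|\ge(\beta_j-\zeta)\|P_kx\|. \tag{4}$$
The first retained datum ends the stage, with the update
$$g=\frac{P_kx}{x^TP_kx},\qquad P_{k+1}=P_k-gx^TP_k,\qquad \hat\theta_{k+1}=\hat\theta_k+g\,(y-x^T\hat\theta_k). \tag{5}$$
This is an interval scheme, and (5) is the AC-RLS update with a diffuse initialization.

**Proposition 1.** *Assume $b\ge\Lambda$ and $\|\theta\|\le1$. With probability at least $1-\eta$, all stages end within $N$ data and $\|\hat\theta_d-\theta\|\le R_d+\zeta$. For $\sigma=0$, this bound equals $(\Lambda/b)^{H_d}$.*

**Optimality in fixed dimension.** For $0\le s\le1$, define
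$$\rho_0=1,\qquad \rho_{k+1}=\max\big\{\rho_kN^{-1/(p-k+1)},\ \sqrt{\rho_ks}\big\}. \tag{6}$$
Then $s\le\rho_{k+1}\le\rho_k$. Both operations in (6) are increasing in $\rho_k$, and moving a multiplication ahead of a geometric mean cannot decrease the result. Hence, with $0^0=1$,
$$\rho_d(s)=\max_{0\le j\le d}\ N^{-2^{j-d}H_j}\,s^{1-2^{j-d}}.$$

**Proposition 2.** *Fix $p$, $d<p$, and $\eta$. There are $c,C>0$ such that, for all large $N$ and all $0\le\sigma\le1$,*
$$c\,\rho_d\Big(\frac{\sigma}{\log N}\Big)\le\varepsilon_{\rm int}\le C\,\rho_d\big(\min\{1,\sigma(\log N)^{d/2}\}\big).$$
*In particular, $cN^{-H_d}\le\varepsilon_{\rm int}\le CN^{-H_d}$ when $\sigma=0$.*

The two sides differ by at most a power of $\log N$. For example, one retained datum in the plane gives error $N^{-1/3}+\sqrt\sigma$ up to logarithms. Two noiseless data in $\mathbb R^3$ give error of order $N^{-7/12}$.

**Optimality in high dimension.** When $p$ is large, the lower bound extends to arbitrary censoring sets.

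**Proposition 3.** *Fix $\eta$, and let $p\to\infty$ with $d/p\to\delta\in(0,1)$. Assume that $L=\log(N/d)$ satisfies $L\to\infty$ and $L=o(p^{1/7})$. Put $H_*=\log\frac1{1-\delta}$.*

*(a) Let $\theta$ be uniform on $B$. For any noise levels, any sequence of schemes, and any constant $H>H_*$,*
$$\Pr\big(\|\hat\theta-\theta\|\le(d/N)^{H}\big)\to0 .$$

*(b) Assume also that $L/\log\log p\to\infty$, and that $\sigma\le N^{-A}$ for a constant $A>1+3H_*$. Then both $\varepsilon_{\rm all}$ and $\varepsilon_{\rm int}$ equal $(d/N)^{H_*+o(1)}$.*

The conditions on $L$ hold for $N=p^\gamma$ with any fixed $\gamma>1$.

**Comparison with counting bounds.** The positions of the retained data carry about $d\log(N/d)$ nats, and $p-d$ coordinates remain undetermined. This suggests the larger exponent $d/(p-d)$, and a selector that remembers discarded responses does attain it. For fixed $p$ and $\sigma=0$, such a selector learns $\theta$ from the first $p$ data and encodes $p-d$ quantized coordinates in the positions it retains. The retained equations then supply the other coordinates. The lower bounds must therefore use the fact that censored responses are lost.

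Two cases remain open: non-interval sets in fixed dimension, and the exact exponent in high dimension at noise levels above those of Proposition 3(b).

## 4. PROOFS

### 4.1. Upper bounds

*Proof of Proposition 1.* The matrix $P_k$ projects onto the orthogonal complement of the retained regressors. Write $\theta-\hat\theta_k=P_kθ+w_k$, where $P_kw_k=0$. For a datum in stage $k$, put
$$u=\frac{P_kx}{\|P_kx\|},\qquad \xi=\frac{x^Tw_k+v}{\|P_kx\|}.$$
Its innovation is $(u^T\theta+\xi)\|P_kx\|$. If it is retained, then
$$\|P_{k+1}\theta\|^2=\|P_k\theta\|^2-(u^T\theta)^2,\qquad \|w_{k+1}\|^2=\|w_k\|^2+\xi^2. \tag{7}$$
Call a datum *eligible* if $\|P_kx\|^2\ge m/2$. This has probability at least $1/2$, independently of the uniform direction $u$.

Except with probability $\eta/2$, all data satisfy
$$(x^Tw_k+v)^2\le2\log(2N/\eta)\,(\|w_k\|^2+\sigma^2).$$
On this event, induction in (7) gives $\|w_k\|\le\zeta$ for all $k$, and $|\xi|\le\zeta$ for every eligible datum.

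Every eligible datum with $j>b$ is retained. A stage therefore lasts more than $2b$ steps with probability at most $2^{-b}\le\eta/(4d)$.

It remains to propagate the bound $\|P_k\theta\|\le R_k$. Condition on the start of stage $k$, drop the index $k$ from $R_k$ and $\alpha_k$, and put $r=\|P_k\theta\|\le R$. If $r\le\alpha R$, there is nothing to prove. Otherwise let
$$\beta_*=\sqrt{r^2-\alpha^2R^2},\qquad G(\beta)=\Pr(|u^T\theta|\ge\beta).$$
Since $m(1-\alpha^2)\le\min\{p,2\log b\}$, we have $\beta_0^2\ge\beta_*^2+\alpha^2R^2/m$.

On $(0,r)$, the density of $|u^T\theta|$ is at least $c\sqrt m\,R^{2-m}(r^2-\beta^2)^{(m-3)/2}$. Integrate $\beta-\beta_*$ against it over the range $\beta^2=\beta_*^2+\alpha^2R^2t$, $0\le t\le1/m$. On this range,
$$\beta-\beta_*\ge\frac{\alpha^2R^2t}{2\beta_0},\qquad \frac{d\beta}{dt}\ge\frac{\alpha^2R^2}{2\beta_0}.$$
With absolute constants, it follows that
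$$\int_{\beta_*}^{\beta_0}G(\beta)\,d\beta\ge\frac{c\sqrt m\,\alpha^{m+1}R^3}{\beta_0^2}\int_0^{1/m}t(1-t)^{(m-3)/2}dt\ge c\,\alpha^{m+1}\beta_0\kappa^{-3/2}.$$
The thresholds have spacing $\beta_0/b$, and $G\le1$ is nonincreasing. Thus
$$\sum_{1\le j\le b:\ \beta_j\ge\beta_*}G(\beta_j)\ge c\Lambda\kappa^{-3/2}-1 .$$

For large $C_0$, it follows that except with probability $\eta/(4d)$, some $j\le b$ is eligible and has $|u^T\theta|\ge\beta_j\ge\beta_*$. The stage ends no later than that $j$, so its retained datum has $|u^T\theta|\ge\beta_*-2\zeta$. By (7),
$$\|P_{k+1}\theta\|^2\le r^2-(\beta_*-2\zeta)_+^2\le\alpha^2R^2+4\zeta R=R_{k+1}^2 .$$
The failure probabilities sum to at most $\eta$. ∎

*Upper bound in Proposition 2.* Here $\Lambda$ is bounded, and $\zeta\le Cs$ for $s=\sigma(\log N)^{d/2}$. If $s\le1$, comparing (3) with (6) gives $R_d+\zeta\le C\rho_d(s)$. If $s>1$, the estimate $\hat\theta=0$ has error at most $1=\rho_d(1)$. ∎

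*Upper bound in Proposition 3(b).* Here $H_d\to H_*$ and $\log(b/\Lambda)=(1+o(1))L$. Also $\alpha_k\to1$ and $R_k\ge N^{-H_*-o(1)}$ uniformly in $k$, while $\zeta\le\sigma N^{2H_*+o(1)}$. The assumption on $\sigma$ gives $\zeta/R_k=o(1/d)$. By (3), $R_d+\zeta=(1+o(1))(\Lambda/b)^{H_d}$. ∎

### 4.2. Lower bound for intervals

In both lower bounds, $\theta$ is uniform on $B$. We append $d$ data to the stream and use $\mathcal C_n=\emptyset$ for them until the budget is spent. This only adds information, and exactly $d$ of at most $2N$ data are then retained.

With intervals, the posterior will be uniform on a convex body. Each censored datum removes caps from it, and each retained datum replaces it by a section. We track the quantity
$$r(K)=V(K)/S(K).$$
It is at most the inradius of $K$, as follows by integrating the surface areas of the inner parallel bodies.

For a unit vector $u$, the cap of depth $h$ is
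$$K(u,h)=\{\theta\in K:\ u^T(\theta'-\theta)\le h\ \text{ for all }\theta'\in K\}.$$
The exponent in the next lemma is familiar from floating bodies [15] and average Fourier decay [16]. The proof uses the Minty change of variables, as in [17].

**Lemma 1.** *Let $K\subset\mathbb R^m$ be a convex body, $m\ge2$, and let $u$ be a uniform unit vector. If $0<16h\le\lambda$, then*
$$\mathbb E\,V(K(u,h))\le C_m(h/\lambda)^{(m+1)/2}\,V(K+\lambda B).$$

*Proof.* Take $u=a/\|a\|$, with $a$ uniform on the shell $\lambda/2\le\|a\|\le\lambda$. Change variables from $(\theta,a)$ to $(\theta,z)$, where $z=\theta+a\in K+\lambda B$. Let $z_*$ be the point of $K$ nearest to $z$. Put $e=z-z_*$ and $w=z_*-\theta$, so that $a=e+w$ and $e^Tw\ge0$.

If $\theta\in K(u,h)$, then
$$e^Tw+\|w\|^2=a^Tw\le\lambda h .$$
Hence $\|w\|\le\sqrt{\lambda h}\le\lambda/4$, so $\|e\|\ge\lambda/4$ and $0\le e^Tw/\|e\|\le4h$. For each $z$, these conditions confine $\theta$ to a set of volume at most $4h(2\sqrt{\lambda h})^{m-1}$. Integrate over $z$ and divide by the volume of the shell. ∎

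**Lemma 2.** *Suppose that removing a cap $Q$ of depth $h$ from a convex body in $\mathbb R^m$, $m\ge2$, leaves a convex body and lowers the surface area by $D$. Let $Q_t$ be the section of $Q$ at depth $t$. Then*
$$\Pi:=\int_0^hS(Q_t)\,dt\le D+\sqrt{2mV(Q)D/h}.$$

*Proof.* Let $A$ be the area of the base. The rest of the boundary of $Q$ has area $A+D$. On it, let $\phi$ be the angle between the outer normal and the direction of the cap. The divergence theorem gives $\int\cos\phi=A$, and the coarea formula gives $\int\sin\phi=\Pi$.

By the triangle inequality in $\mathbb R^2$, we have $A^2+\Pi^2\le(A+D)^2$, so $\Pi\le D+\sqrt{2AD}$. Finally, $Q$ contains a cone of height $h$ over its base, so $A\le mV(Q)/h$. ∎

*Lower bound in Proposition 2.* Reveal each $v_n$ just after $\mathcal C_n$ is chosen. After $k<d$ retentions, the posterior is uniform on a convex body $K$ of dimension $m=p-k\ge2$. Condition on this history, put $r=r(K)$, and number the subsequent data $j=1,2,\dots$.

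Compute the intervals $\mathcal C_j$ as though all these data were censored, and set
$$K_0=K,\qquad K_j=\{\theta'\in K_{j-1}:\ x_j^T\theta'+v_j\in\mathcal C_j\}.$$
This sequence is independent of $\theta$, and $K_{j-1}$ is independent of $(x_j,v_j)$. Each step removes at most two caps, in opposite uniformly distributed directions, until some $K_j$ has zero volume. Call the last body of positive volume the *remainder*.

Up to null sets, the caps and the remainder partition $K$. The next retention occurs when the piece containing $\theta$ is removed. The new posterior is uniform on $K'$, the section of that piece through $\theta$ on which $x_j^T\theta'$ is constant.

*Shallow caps are unlikely.* Let $E_h$ be the event that $\theta$ lies in a cap of depth less than $h$. Since $K$ contains a ball of radius $r$, we have $V(K_{j-1}+rB)\le2^mV(K)$, where $B$ is now $m$-dimensional. Lemma 1 and a union bound give
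$$\Pr(E_h)\le CN(h/r)^{(m+1)/2},\qquad 16h\le r. \tag{8}$$

Noise gives a second bound. Put $\ell=2\sqrt{\log N}$ and suppose $0<h\le\sigma/\ell^2$. With probability $1-o(1)$, all $\|x_j\|\le\ell$ and all $|v_j|\le\sigma\ell$. Condition on $K_{j-1}$, on such an $x_j$, and on $\mathcal C_j\neq\emptyset$. The function
$$F_j(v)=\mathrm{vol}_m\{\theta'\in K_{j-1}:\ x_j^T\theta'+v>\sup\mathcal C_j\}$$
is nondecreasing.

The values $|v|\le\sigma\ell$ that produce an upper cap of depth in $(0,h)$ lie in an interval $I\subseteq[-\sigma\ell,\sigma\ell]$ of length at most $h\ell$. Compare $I$ with the adjacent interval of length $\sigma/\ell$ on its right. Over their union, the noise density varies by a factor of at most $e^4$. Thus
$$\mathbb E[F_j(v_j);\,v_j\in I]\le e^4(h\ell^2/\sigma)\,\mathbb EF_j(v_j).$$
The removed sets are disjoint, so $\sum_jF_j(v_j)\le V(K)$. Treating lower caps in the same way gives
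$$\Pr(E_h)\le2e^4h\ell^2/\sigma+o(1). \tag{9}$$

*Deep caps have thick sections.* A piece with sections $Q_t$ contributes $\int S(Q_t)\,dt/V(K)$ to the mean of $1/r(K')$. For the remainder, the coarea formula bounds this integral by its surface area. That area and the decrements $D$ of all the caps sum to $S(K)$. Lemma 2 and the Cauchy–Schwarz inequality yield
$$\mathbb E\Big[\frac1{r(K')};\,E_h^c\Big]\le\frac{S(K)+\sqrt{2mV(K)S(K)/h}}{V(K)}=\frac1r+\sqrt{\frac{2m}{rh}}. \tag{10}$$

*Iteration.* Let $s=\sigma/\log N$, and take $h=c\max\{rN^{-2/(m+1)},s\}$ with $c$ small. Use (8) or (9), according to which term is larger, and apply Markov's inequality to (10). With conditional probability at least $1-(1-\eta)/(3d)$,
$$r(K')\ge c\,f_k(r),\qquad f_k(r)=\min\big\{r,\ \max\{rN^{-1/(p-k+1)},\sqrt{rs}\}\big\}.$$
The map $f_k$ is increasing and satisfies $f_k(tr)\ge tf_k(r)$ for $0<t\le1$. It also sends $\rho_k$ to $\rho_{k+1}$. Initially $r=1/p$. So with probability at least $1-(1-\eta)/3$, the final posterior body contains a $(p-d)$-dimensional ball of radius $c\rho_d(s)$.

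On that event, any ball of radius $\varepsilon$ has posterior mass at most $(\varepsilon/(c\rho_d(s)))^{p-d}$. For $\varepsilon=c(1-\eta)\rho_d(s)/3$, the success probability is therefore at most $2(1-\eta)/3<1-\eta$. ∎

### 4.3. Lower bound for arbitrary sets

The posterior need no longer be convex. The substitute for convexity is that a spread-out posterior has a smooth predictive distribution, even on events of probability $e^{-L}$. No censoring set can then detect much finer details of $\theta$.

The next lemma belongs to the family of results on nearly Gaussian or nearly radial projections [18, 19, 20, 21]. The form needed here gives a multiplicative bound on the density from a small-ball condition alone. In both lemmas, $L$ exceeds a large absolute constant, $a=L^6$, and $x\sim\mathcal N(0,I_p)$ is independent of $\theta$.

**Lemma 3.** *Let $\theta\sim\mu$, where $\mu$ is supported on $B$ and $\mu(B(c,t))\le2t^a$ for all balls. Then $(x,x^T\theta)$ has a density $Z$ with respect to the standard Gaussian measure $\gamma$ on $\mathbb R^{p+1}$, and*
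$$\|Z\|_{L^2(\gamma)}\le2,\qquad\gamma(|Z-1|>1/2)\le e^{-8L}.$$

*Proof.* For fixed $\theta$, the vector $(x,x^T\theta)$ is centered Gaussian with covariance $I+A_\theta$, where
$$A_\theta=\begin{pmatrix}0&\theta\\ \theta^T&\|\theta\|^2-1\end{pmatrix}.$$
Let $Z_{\theta,j}$ be the term of degree $2j$ in the formal Hermite expansion of its law; odd terms vanish. For small $t>0$, the series $\sum_jt^{j/2}Z_{\theta,j}$ is the density of $\mathcal N(0,I+\sqrt tA_\theta)$ relative to $\gamma$. Integrating the product of two such densities gives
$$\sum_jt^j\langle Z_{\theta,j},Z_{\theta',j}\rangle=\det(I-tA_\theta A_{\theta'})^{-1/2}=\big((1-tq)^2-tg^2\big)^{-1/2}, \tag{11}$$
where $q=\theta^T\theta'$ and $g=\sqrt{(1-\|\theta\|^2)(1-\|\theta'\|^2)}$.

Put $\omega=|q|+g\le1$, and factor the quadratic in (11) as $(1-\lambda_1t)(1-\lambda_2t)$. Each $\lambda_i$ solves $(\lambda-q)^2=g^2\lambda$, so $|\lambda_i|\le|q|+g\sqrt{|\lambda_i|}$. This forces $|\lambda_i|\le1$, and hence $|\lambda_i|\le\omega$. The $j$th coefficient of (11) therefore has modulus at most $\omega^j$. With $Z_j=\int Z_{\theta,j}\,d\mu$ and independent $\theta,\theta'\sim\mu$,
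$$\|Z_j\|_2^2\le\mathbb E\,\omega^j .$$

Lift $\pm\theta$ and $\theta'$ to the upper unit hemisphere of $\mathbb R^{p+1}$. The lifts have inner product $\pm q+g$. Hence $\omega\ge t\ge0$ implies $\|\theta'\mp t\theta\|^2\le1-t^2$ for one choice of sign, and
$$\Pr(\omega\ge t)\le4(1-t^2)^{a/2}.$$
Integration gives $\mathbb E\,\omega^j\le4(2j/a)^{j/2}$ for $j\ge1$, and $\mathbb E(1-\omega)^{-2}\le C$.

Let $J=\lceil L\rceil$. By Cauchy–Schwarz,
$$\sum_{j>J}\|Z_j\|_2^2\le\mathbb E\frac{\omega^J}{1-\omega}\le C(4J/a)^{J/2}. \tag{12}$$
Thus $Z=1+\sum_{j\ge1}Z_j$ converges in $L^2(\gamma)$. It is the required density, because $Z\,d\gamma$ and the law of $(x,x^T\theta)$ have the same Laplace transform.

Gaussian hypercontractivity [22, Ch. 5] states that $\|f\|_J\le(J-1)^{k/2}\|f\|_2$ for $f$ in the Hermite chaos of degree $k$ and $J\ge2$. Consequently,
$$\Big\|\sum_{j=1}^JZ_j\Big\|_J\le2\sum_{j\ge1}(2J^5/a)^{j/4}\le CL^{-1/4}. \tag{13}$$
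Together, (12) and (13) give $\|Z\|_2\le2$. Markov's inequality, applied to both parts at level $1/4$, gives
$$\gamma(|Z-1|>1/2)\le C(4J/a)^{J/2}+(CL^{-1/4})^J\le e^{-8L}.\qquad∎$$

Call a probability measure $\pi$ on $B$ *$(r,m)$-spread* if $\pi(B(c,t))\le(t/r)^m$ for all balls.

**Lemma 4.** *Let $\theta$ have an $(r,m)$-spread law $\pi$, where $0<r\le1$ and $m\ge3a\log(e/r)$. For every Borel set $\mathcal S\subseteq\mathbb R^{p+1}$ and every Borel function $\Delta$ with $|\Delta|\le r/(2\sqrt L)$,*
$$\Pr\big((x,x^T\theta+\Delta(x))\in\mathcal S\big)\le C\Pr\big((x,x^T\theta)\in\mathcal S\big)+Ce^{-L}, \tag{14}$$
*where $C$ is an absolute constant.*

*Proof.* First suppose instead that $\theta\sim\mu$ as in Lemma 3, and that $|\Delta|\le1/\sqrt L$. Let
$$E=\{(x,y):\ |Z-1|\le1/2,\ |y|\le4\sqrt L\}.$$
Then $\gamma(E^c)\le2e^{-8L}$, and Cauchy–Schwarz gives $\int_{E^c}Z\,d\gamma\le3e^{-4L}$. On $E$, shifting $y$ by $\Delta(x)$ changes the Gaussian density by a factor of at most $e^5$. The left side of (14) is thus at most $\frac32e^5\gamma(\mathcal S)+3e^{-4L}$. Since $\gamma(\mathcal S)\le2\int_{\mathcal S}Z\,d\gamma+\gamma(E^c)$, inequality (14) holds in this case.

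We now decompose $\pi$ into rescaled measures of this kind. Let $\nu$ be a restriction of $\pi$ with mass at least $e^{-L}$, and put
$$\Phi=\sup_{c,\,t>0}\frac{\nu(B(c,t))}{t^a}\in[e^{-L},r^{-a}].$$
Choose a ball with $\nu(B(c,t))\ge\Phi t^a/2$. Its radius satisfies $t\ge r/2$, since otherwise $e^{-L}/2\le r^{-a}2^{a-m}$, contrary to the assumption on $m$.

Restrict $\nu$ to this ball, normalize, and apply the map $\theta\mapsto(\theta-c)/t$. By the definition of $\Phi$, the resulting measure satisfies the hypothesis of Lemma 3. Apply the first case with shift $\Delta/t$ and set $\{(x,y):(x,x^Tc+ty)\in\mathcal S\}$. This proves (14) for the normalized piece.

Starting from $\nu=\pi$, remove such pieces repeatedly. Each has mass at least $e^{-L}(r/2)^a/2$, so after finitely many steps less than $e^{-L}$ remains. Summing over the pieces proves (14). ∎

*Proof of Proposition 3(a).* Reveal all the noise values in advance, as part of the seed. Translating the censoring sets then reduces the problem to $\sigma=0$.

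Let $\mathcal F_n$ be generated by the seed and the first $n$ pairs $(x_j,z_j)$. In this proof, $P_n$ projects onto the orthogonal complement of the regressors retained by time $n$. Fix an integer $T\ge1$, and put $m=p-d$ and $k_i=\lfloor id/T\rfloor$. Let $n_i$ be the time of the $k_i$th retention, with $n_0=0$.

We prove the following for $i=0,\dots,T$ by induction.

**Claim.** *There are a deterministic $r_i\in(0,1]$ with*
$$\log\frac1{r_i}=L\sum_{j=1}^i\frac{k_j-k_{j-1}}{p-k_j}+o(L), \tag{15}$$
*and a function $U_i$ of $\theta$ and independent auxiliary randomness, with the following property. With probability $1-o(1)$, the law of $\theta$ given $(\mathcal F_n,U_i)$ is $(r_i,m)$-spread for every $n\le n_i$.*

The variables $U_i$ are used only in the analysis; the scheme does not see them. For $i=0$, take $r_0=1$ and $U_0$ constant.

Assume the claim for some $i<T$, and set
$$s=\frac{r_i}{8L},\qquad U=U_{i+1}=\theta+sW,$$
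where $W\sim\mathcal N(0,I_p/p)$ is independent of everything so far. Let $\Gamma_n$ be the law $\mathcal N(U,s^2I_p/p)$ conditioned on the linear equations retained by time $n$. Let $K_n$ consist of the points of $B$ consistent with the data censored by time $n$, and put $M_n=\Gamma_n(K_n)$. The law of $\theta$ given $(\mathcal F_n,U)$ is
$$\Gamma_n(\,\cdot\cap K_n)/M_n . \tag{16}$$
We need a lower bound on $M_n$.

*Step 1: earlier censoring sets are insensitive at scale $s$.* Define
$$G_n=\Gamma_{n-1}\{\theta':\ x_n^T\theta'\notin\mathcal C_n\}.$$
A draw from $\Gamma_{n-1}$ can be written as $\theta+sP_{n-1}(W+W')$, where $W'$ is an independent copy of $W$. Thus $G_n$ is the probability, over $W'$, that $y_n+\Delta_n\notin\mathcal C_n$, where
$$\Delta_n=s\,x_n^TP_{n-1}(W+W').$$
Given the data, and provided $\|x_n\|^2\le2p$, the shift $\Delta_n$ is centered Gaussian with variance at most $4s^2$. For large $p$, therefore,
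$$\Pr\big(|\Delta_n|>r_i/(2\sqrt L)\big)\le e^{-2L}+e^{-cp}\le e^{-L}.$$

Let $E_n$ be the event that $n\le n_i$ and that the law of $\theta$ given $(\mathcal F_{n-1},U_i)$ is $(r_i,m)$-spread. This event is determined by $(\mathcal F_{n-1},U_i)$. Further conditioning on $(W,W')$ leaves the law of $\theta$ unchanged and makes $\Delta_n$ a function of $x_n$ alone.

Since $\log(1/r_i)=O(L)$ and $L^7=o(p)$, Lemma 4 applies after $\Delta_n$ is truncated. It gives
$$\mathbb E[G_n;E_n]\le C\Pr(y_n\notin\mathcal C_n)+Ce^{-L}.$$
The sum of the right side over the stream is $O(d)$, because $Ne^{-L}=d$. By Markov's inequality and the induction hypothesis, with probability $1-o(1)$,
$$\sum_{n\le n_i}G_n\le p\sqrt L. \tag{17}$$

*Step 2: only the new retentions cost $L$ each.* Put $\lambda_n=1/2$ for $n\le n_i$, and $\lambda_n=e^{-L}$ afterwards. These weights are predictable. Define
$$X_n=\frac{M_0}{M_n}\prod_{\substack{j\le n\\ \text{retained}}}\lambda_j\prod_{\substack{j\le n\\ \text{censored}}}(1-\lambda_jG_j).$$

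This is a nonnegative supermartingale for $(\mathcal F_n,U)$, with $X_0=1$. To check this, condition on $(\mathcal F_{n-1},U,x_n)$, and write $M_n(z)$ for the value of $M_n$ when $z_n=z$.

- Censoring has probability $M_n(*)/M_{n-1}$. It contributes at most $1-\lambda_nG_n$ to the mean of $X_n/X_{n-1}$.
- A retained value $y\notin\mathcal C_n$ has density $f(y)M_n(y)/M_{n-1}$, where $f$ is the density of $x_n^T\theta'$ under $\Gamma_{n-1}$. Retention contributes at most $\lambda_n\int_{\mathcal C_n^c}f=\lambda_nG_n$.

By the maximal inequality, $\sup_nX_n\le2^p$ with probability $1-o(1)$.

Viewed as a function of $U$, the ratio $M_0/V(B)$ is the density of $U$. Hence
$$\Pr(M_0<4^{-p})\le(3/4)^p+\Pr(\|U\|>3)=o(1).$$
By (17), $\sum_n\lambda_nG_n\le p\sqrt L/2+2d$. Now use $1-t\ge e^{-2t}$ on $[0,1/2]$. With probability $1-o(1)$, for all $n\le n_{i+1}$,
$$M_n\ge8^{-p}\,2^{-k_i}\,e^{-(k_{i+1}-k_i)L}\,e^{-p\sqrt L-4d}\ge e^{-(k_{i+1}-k_i)L-2p\sqrt L}. \tag{18}$$

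*Step 3: the posterior remains spread.* For $n\le n_{i+1}$, the Gaussian $\Gamma_n$ has variance $s^2/p$ in at least $m'=p-k_{i+1}$ orthogonal directions. Bounding its density in those directions gives
$$\Gamma_n(B(c,t))\le\Big(\frac{e\,p\,t^2}{m's^2}\Big)^{m'/2}.$$
By (16) and (18), the posterior is $(r_{i+1},m')$-spread, where
$$r_{i+1}=s\sqrt{\frac{m'}{ep}}\,\exp\Big(-\frac{(k_{i+1}-k_i)L+2p\sqrt L}{m'}\Big).$$
Since $m'\ge m$, it is also $(r_{i+1},m)$-spread. Since $p/m'$ is bounded, $r_{i+1}$ satisfies (15). This proves the claim.

Nothing is learned about $\theta$ after time $n_T$. Every estimator therefore satisfies
$$\Pr\big(\|\hat\theta-\theta\|\le r_T/2\big)\le2^{-m}+o(1).$$
By (15),
$$\frac{\log(1/r_T)}L\longrightarrow\sum_{j=1}^T\frac{\delta/T}{1-j\delta/T}.$$
As $T\to\infty$, this sum tends to $\int_0^\delta dt/(1-t)=H_*$. Choosing a fixed $T$ for which it is below $H$ proves (a). Together with Section 4.1, this also proves (b). ∎
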